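# Exactness of the Semi-Definite Relaxation in Angle-Based Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the semi-definite program (SDP) of Jing, Wan and Dai solves angle-based sensor network localization (ASNL) in a plane, given noise-free unsigned angles and non-collinear anchors. The SDP was known to be exact for acute-triangulated networks. Firstly it is proved to be exact for every triangle reducible network, a class defined by two rules for merging clusters of edges and recognizable in polynomial time. The class contains all networks with a non-degenerate bilateration ordering, which settles a question of Jing, Wan and Dai. Then a converse is proved for minimal networks, i.e., generically localizable networks with the fewest edges. For these, the SDP is exact at almost all configurations if and only if the graph is triangle reducible. Otherwise it has solutions with wrong locations on a nonempty open set of configurations. Subsequently, a sparse linear system is shown to recover every localizable sensor, even where the SDP fails. Finally, an example shows that the converse does not extend to all non-minimal networks.

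**Index Terms.** Network localization, angle rigidity, semi-definite relaxation, Laman graph, tree-decomposable graph.

## I. Introduction

In sensor network localization, a few sensors called anchors know their locations, and the others must be located from measurements between neighbors. The problem has been studied for ranges [1], [2], for bearings in a common coordinate frame [3], and for angles [5]–[7]. Unsigned angles are attractive because the sensors need not agree on a reference direction or on a sense of rotation.

Two questions arise for each type of measurement. The first is whether the data determine the locations. Building on angle rigidity theory [4], Jing, Wan and Dai [5] showed that angle-based sensor network localization (ASNL) has a unique solution if the network has a non-degenerate bilateration ordering and non-collinear anchors. For generic configurations, the exact condition is a spanning Laman subgraph. This was proved for signed angles in [6], and for unsigned angles by Huang, Jing, Zhao and Song [7], who also gave a distributed protocol for a class of planar Laman graphs.

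The second question is whether a convex program finds the locations. In [5], ASNL is relaxed to a semi-definite program (SDP), which is proved to be exact when the network has a spanning acute-triangulated subframework [5, Theorem 5]. The case of arbitrary non-degenerate triangles is left open in [5, Remark 4], and a numerical example there suggests that a bilateration ordering is insufficient. We know of no later improvement of this condition. For ranges, the corresponding task is to characterize generically universally rigid graphs, which is stated as an open problem in [8].

In this paper, we replace acute triangulation by a much weaker condition, called triangle reducibility, and prove that it is best possible for networks with the fewest edges. All results concern the planar, noise-free model of [5] with non-collinear anchors. The contributions are as follows.

- The SDP is exact for every triangle reducible framework, generic or not (Theorem 1). In particular, it is exact under every non-degenerate bilateration ordering (Corollary 1).
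- For a minimal grounded graph, the SDP is exact at almost all configurations if and only if the graph is triangle reducible. Otherwise it has solutions with wrong locations on a nonempty open set (Theorem 2). This is the main result.
- A sparse linear system in the local bearings recovers every sensor whose location is determined by the data (Theorem 3).

The merging procedure behind triangle reducibility comes from geometric constraint solving, where it was developed by Fudos and Hoffmann [9]. The Laman graphs that it reduces are called tree-decomposable [10]. We read SDP solutions as realizations in higher dimensions, following [2], [5]. The use of piecewise affine lifts and parallel redrawings is classical in rigidity theory [12].

Section II recalls the problem and its relaxation. Section III introduces triangle reducibility. Section IV proves the exactness results, and Section V gives the linear formulation. Examples and conclusions follow in Sections VI and VII. A combinatorial lemma is proved in the Appendix.

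**Notation:** The all-ones vector is $\mathbf 1$, the standard basis vectors are $e_i$, and $J$ is the planar rotation by $\pi/2$. We write $X\succeq0$ ($X\succ0$) for a positive semi-definite (definite) matrix, $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$, and $\otimes$ for the Kronecker product. A configuration is generic if its coordinates are algebraically independent over $\mathbb Q$.

## II. Preliminaries

### A. Angle-Based Localization

The sensors $\mathcal V=\{1,\dots,n\}$ have locations $p_i\in\mathbb R^2$. The anchors are $\mathcal A=\{1,\dots,n_a\}$, and $n_s=n-n_a$. The *grounded graph* $\hat{\mathcal G}=(\mathcal V,\hat{\mathcal E})$ is the sensing graph together with all edges between anchors. Let $\mathcal N_i$ be the neighbor set of $i$ in $\hat{\mathcal G}$. For $j,k\in\mathcal N_i$, put
$$d_{ij}=\|p_i-p_j\|,\qquad g_{ij}=(p_i-p_j)/d_{ij},\qquad a_{ijk}=g_{ij}^\top g_{ik}.$$
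As in [5], the data are the anchor locations and all the $a_{ijk}$ of the grounded graph.

A *solution of ASNL* is a planar configuration with the same data in which adjacent sensors are distinct. A sensor is *localizable* if it has the same location in all solutions. The network is localizable if every sensor is.

**Assumption 1.** The graph $\hat{\mathcal G}$ is connected, the $p_i$ are distinct, and the anchors do not lie on one line.

A *Laman graph* has $2n-3$ edges, and any $n'\ge2$ of its vertices span at most $2n'-3$ edges. By Laman's theorem [11], such a graph is infinitesimally rigid at a generic $p$. That is, if $(x_i-x_j)^\top(p_i-p_j)=0$ on all edges, then $x_i-x_j=\lambda J(p_i-p_j)$ for a single $\lambda$ and all $i,j$.

**Definition 1.** A grounded graph with $n_a\ge3$ is *minimal* if deleting the edges among the anchors $3,\dots,n_a$ leaves a Laman graph $\mathcal G_0$.

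For $n_a=3$, this says that $\hat{\mathcal G}$ is Laman. By [5, Theorem 2] and [7], a generic network with $n_a\ge3$ is localizable exactly when $\hat{\mathcal G}$ has a spanning Laman subgraph. Such a subgraph can be chosen to contain the $2n_a-3$ anchor edges that Definition 1 retains. Hence generic localizability requires at least $2n_s$ edges outside the anchor clique, and the minimal graphs are those attaining this bound.

### B. The SDP Relaxation

Let $f_i=(p_i^\top,0)^\top\in\mathbb R^{2+n_s}$ for $i\in\mathcal A$, and $f_i=(0,e_{i-n_a}^\top)^\top$ otherwise. The relaxation of [5] asks for a matrix $Y$, and a matrix $D$ indexed by $\hat{\mathcal E}$, such that
$$\begin{aligned}&(f_i-f_j)^\top Y(f_i-f_k)=a_{ijk}D_{ij,ik},\qquad i\in\mathcal V,\ j,k\in\mathcal N_i,\\&Y_{1:2,1:2}=I_2,\qquad Y\succeq0,\qquad D\succeq0.\end{aligned}\tag{1}$$
The case $j=k$ is included. The *estimated location* $\hat p_i$ consists of the first two entries of $Yf_i$.

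The true configuration gives the solution
$$Y^*=[I_2,p_{n_a+1},\dots,p_n]^\top[I_2,p_{n_a+1},\dots,p_n],\qquad D^*_{e,e'}=d_ed_{e'}.$$
We call (1) *exact* if $(Y^*,D^*)$ is its only solution. We call a solution *wrong* if $\hat p_i\ne p_i$ for some $i$.

A *lift* consists of vectors $x_i$, $i\in\mathcal V$, in one Euclidean space and vectors $\xi_e$, $e\in\hat{\mathcal E}$, in another, such that
$$\langle x_i-x_j,x_i-x_k\rangle=\langle p_i-p_j,p_i-p_k\rangle\langle\xi_{ij},\xi_{ik}\rangle,\qquad j,k\in\mathcal N_i.\tag{2}$$

**Lemma 1.** The solutions of (1) are the pairs
$$Y=\Lambda^\top\Lambda,\qquad D_{e,e'}=d_ed_{e'}\langle\xi_e,\xi_{e'}\rangle,\qquad \Lambda=[T,x_{n_a+1},\dots,x_n],$$
where $T^\top T=I_2$ and $(x,\xi)$ is a lift with $x_i=Tp_i$ for $i\in\mathcal A$. The estimated locations are $\hat p_i=T^\top x_i$.

*Proof:* Positive semi-definite matrices are Gram matrices. With $x_i=\Lambda f_i$, the first line of (1) becomes (2). ∎

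## III. Triangle Reducibility

This section defines the graphical condition and shows how it restricts lifts.

### A. Merging Clusters

Partition $\hat{\mathcal E}$ into *clusters*, which initially are single edges. Let $V_s$ be the vertex set of a cluster $s$. Two clusters *meet* if they have a common vertex. We allow two merges.

- **(M2)** Two clusters with two common vertices are replaced by their union.
- **(M3)** Three clusters $r,s,t$ are replaced by their union if there are $i\in V_s\cap V_t$, $j\in V_t\cap V_r$ and $k\in V_r\cap V_s$ such that $p_i,p_j,p_k$ are not collinear.

A partition is *terminal* if neither merge applies.

**Definition 2.** A framework $(\hat{\mathcal G},p)$ is *triangle reducible* if some sequence of merges ends with one cluster. A graph is triangle reducible if this holds at configurations with no three collinear points.

The following confluence property is familiar from [9], [10].

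**Lemma 2.** All maximal sequences of merges end in the same partition. Hence triangle reducibility can be decided in polynomial time.

*Proof:* Fix a terminal partition. We show by induction that every cluster produced by any sequence lies in one of its parts. In (M2), the two containing parts share two vertices, so they coincide. In (M3), the three containing parts cannot be distinct. Two of them therefore coincide, and the third shares two vertices with them, so all three coincide. Applying this to two maximal sequences gives uniqueness. Each sequence has fewer than $|\hat{\mathcal E}|$ merges. ∎

### B. Lifts on a Cluster

Let $H_s$ be the span of the vectors $p_i-p_j$ with $i,j\in V_s$.

**Lemma 3.** Let $(x,\xi)$ be a lift. At every stage of merging, the following hold.

(i) On each cluster $s$, $\xi$ takes a single value $\xi_s$, and there is a linear map $T_s$ on $H_s$ with $x_i-x_j=T_s(p_i-p_j)$ for $i,j\in V_s$.

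(ii) If $s$ and $t$ meet or coincide, then
$$\langle T_sh,T_th'\rangle=\langle h,h'\rangle\langle\xi_s,\xi_t\rangle,\qquad h\in H_s,\ h'\in H_t.\tag{3}$$

*Proof:* We first check that a cluster with more than one edge has two non-collinear edges at each of its vertices. In (M2), at most one of the two clusters is a single edge, and it brings no new vertex. In (M3), a single edge has its ends among $i,j,k$, and at each of these vertices the edges of the two clusters meeting there span the plane. The property follows by induction.

Thus the edges of $s$ at any of its vertices span $H_s$. So (ii) follows from (i) by applying (2) at a common vertex and using bilinearity.

Statement (i) is clear for single edges. Suppose it holds before a merge. The merged clusters meet pairwise, so (3) gives
$$\Big\|\sum_sT_sh_s\Big\|^2=\Big\|\sum_sh_s\otimes\xi_s\Big\|^2\qquad\text{for all }h_s\in H_s,\tag{4}$$
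where the sums run over the merged clusters.

For (M2), with common vertices $i,j$, take $h_s=-h_t=p_i-p_j$. The left side of (4) vanishes, so $\xi_s=\xi_t$.

For (M3), take $h_r=p_j-p_k$, $h_s=p_k-p_i$ and $h_t=p_i-p_j$. The left side vanishes again, so
$$h_r\otimes(\xi_r-\xi_t)+h_s\otimes(\xi_s-\xi_t)=0.$$
Since $h_r$ and $h_s$ are independent, $\xi_r=\xi_s=\xi_t$.

In both cases the right side of (4) is now a constant multiple of $\|\sum h_s\|^2$. Hence $T(\sum h_s)=\sum T_sh_s$ is a well-defined linear map extending each $T_s$. The union is connected, so (i) holds for it. ∎

## IV. Exactness of the SDP Relaxation

### A. A Sufficient Condition

**Theorem 1.** Under Assumption 1, if $(\hat{\mathcal G},p)$ is triangle reducible, then (1) is exact.

*Proof:* Represent a solution as in Lemma 1. By Lemma 3, $\xi$ is constant and $x_i-x_j=T'(p_i-p_j)$ for one linear map $T'$ and all $i,j$. The anchors are not collinear, so $T'=T$ and $x_i=Tp_i$ for all $i$. By (3), $\|\xi_e\|=1$. Thus $(Y,D)=(Y^*,D^*)$. ∎

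A framework has a *non-degenerate bilateration ordering* [5] if its vertices can be ordered so that the first three form a non-collinear triangle and each later vertex has two non-collinear edges to earlier ones. The first three need not be anchors.

**Corollary 1.** Under Assumption 1, if $(\hat{\mathcal G},p)$ has a non-degenerate bilateration ordering, then (1) is exact.

*Proof:* The first triangle merges by (M3). For each later vertex, its two non-collinear edges join the current cluster by (M3), and its other edges to earlier vertices join by (M2). ∎

**Remark 1.** Strongly non-degenerate triangulated frameworks have such an ordering, so Corollary 1 answers the question in [5, Remark 4]. It also conflicts with the interpretation of [5, Example 2], where wrong numerical output on a bilateration network is attributed to a solution of the full SDP with $\operatorname{rank}D>1$. For a non-degenerate ordering and exact data, no such solution exists. Finite precision is a possible cause, since (1) then has no positive definite solution, but we have not examined that instance. We make no claim about the weaker, decomposed program of [5].

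### B. A Necessary and Sufficient Condition for Minimal Networks

**Theorem 2.** For a minimal grounded graph $\hat{\mathcal G}$, the following statements are equivalent:

(i) $\hat{\mathcal G}$ is triangle reducible;

(ii) (1) is exact at every configuration with no three collinear points;

(iii) at almost every configuration, (1) has no wrong solution.

Moreover, suppose that (i) fails, and let $p_i=(u_i,v_i)^\top$ be any generic configuration. Then (1) has a wrong solution at $p_i^\varepsilon=(u_i,\varepsilon v_i)^\top$ for all sufficiently small $\varepsilon>0$. The set of configurations with a wrong solution has nonempty interior.

Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. It remains to prove the last paragraph of the theorem. For the rest of this section and in the Appendix, $\hat{\mathcal G}$ is minimal and not triangle reducible, and $p$ is generic.

*1) The terminal clusters.* Run the merging on $\mathcal G_0$. By induction, every cluster $s$ has $2|V_s|-3$ edges: (M2) would violate the Laman count, and (M3) preserves this number. By Lemma 2, the anchor edges of $\mathcal G_0$ end in one cluster $s_0$. The deleted anchor edges then join $s_0$ by (M2) without changing its vertex set.

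We obtain a terminal partition $\mathcal C$ with $N\ge2$ clusters. Any two clusters share at most one vertex, and no three meet pairwise in three distinct vertices. Write $s\sim t$ if $s$ and $t$ meet or coincide.

For nonempty $U\subseteq\mathcal C$, let $c(U)=\sum_{s\in U}|V_s|-|\bigcup_{s\in U}V_s|$. The Laman count becomes
$$2c(U)\le3(|U|-1),\qquad\text{with equality for }U=\mathcal C.\tag{5}$$

*2) Circulations.* The *incidence graph* joins each cluster $s$ to each vertex $i\in V_s$. A *circulation* is an array $(\omega_{si})_{i\in V_s}$ whose entries sum to zero at each cluster and at each vertex. The circulations form the cycle space $\mathcal Z$ of this connected graph, so
$$\dim\mathcal Z=c(\mathcal C)-N+1=(N-1)/2.$$
Define linear maps $A,B:\mathcal Z\to\mathbb R^N$ by
$$(A\omega)_s=\sum_{i\in V_s}\omega_{si}u_i,\qquad(B\omega)_s=\sum_{i\in V_s}\omega_{si}v_i,$$
and regard them as matrices in a fixed basis of $\mathcal Z$.

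An edge function is a potential difference exactly when it is orthogonal to the cycle space. Therefore, given a configuration $q$ and linear maps $T_s$ on $\mathbb R^2$, there are vectors $x_i$ with $x_i-x_j=T_s(q_i-q_j)$ for all $s$ and all $i,j\in V_s$, provided that
$$\sum_{s,i}\omega_{si}T_sq_i=0\qquad\text{for all }\omega\in\mathcal Z.\tag{6}$$

For each cluster $s$, let
$$\mathcal R_s=\{\omega\in\mathcal Z:(A\omega)_t=0\text{ for all }t\not\sim s\}.$$

**Lemma 4.** (a) The matrix $[A,B]$ has full column rank, and $\mathbf 1^\top[A,B]=0$.

(b) The sum of the subspaces $\mathcal R_s$, $s\in\mathcal C$, is direct.

(c) $\mathcal R_{s_0}\ne\mathcal Z$, and $e_s-e_{s_0}\notin\operatorname{range}A$ for $s\ne s_0$.

*Proof:* See Appendix. ∎

*3) Two Gram matrices.* We seek maps $T_s$ such that $T_s^\top T_t$ is a multiple of $I_2$ whenever $s\sim t$. In particular, the Gram matrix of their first columns must agree on these pairs with that of their second columns. The next lemma provides the two Gram matrices in the limit $\varepsilon\to0$.

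Let $\mathcal K=\ker A^\top$, which contains $\mathbf 1$. Define three spaces of symmetric $N\times N$ matrices:
$$\begin{aligned}\mathcal P&=\{P:PA=0\},\\ \mathcal Q&=\{Q:(QB\omega)_s=0\text{ for all }s\text{ and all }\omega\in\mathcal R_s\},\\ \mathcal M&=\{\Omega:\Omega_{st}=0\text{ for }s\not\sim t\}.\end{aligned}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal M$. Let $\mathcal P^\circ$ consist of the $P\in\mathcal P$ that are positive definite on $\mathcal K$; these are positive semi-definite. Let $\mathcal Q^\circ=\{Q\in\mathcal Q:Q\succ0\}$. The two sets are open in $\mathcal P$ and $\mathcal Q$, respectively.

**Lemma 5.** The map $(P,Q)\mapsto\Pi(P-Q)$ from $\mathcal P\times\mathcal Q$ to $\mathcal M$ is onto. It has a zero $(P_0,Q_0)\in\mathcal P^\circ\times\mathcal Q^\circ$ such that $P_0e_{s_0}$ is not a multiple of $\mathbf 1$.

*Proof: Step 1.* We show that the convex cone $\{\Pi(P-S):P\in\mathcal P^\circ,\ S\succ0\}$ is all of $\mathcal M$.

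Otherwise some nonzero $\Omega\in\mathcal M$ satisfies $\langle\Omega,P-S\rangle\ge0$ for all such $P$ and $S$. Then $\Omega\preceq0$, while $h^\top\Omega h\ge0$ for $h\in\mathcal K$. Hence $\Omega h=0$ for all $h\in\mathcal K$, and each column of $\Omega$ has the form $\Omega e_s=A\omega_s$. Since $\Omega\in\mathcal M$, we have $\omega_s\in\mathcal R_s$.

Now $\Omega\mathbf 1=0$ and $A$ is injective, so $\sum_s\omega_s=0$. Lemma 4(b) gives $\Omega=0$, a contradiction.

*Step 2.* Let $S$ be any symmetric matrix. By Lemma 4(b), there is a linear functional $\phi$ on $\mathcal Z$ with
$$\phi(\omega)=-(SB\omega)_s\qquad\text{for all }s\text{ and all }\omega\in\mathcal R_s.\tag{7}$$
By Lemma 4(a), there is $\ell\in\mathcal K$ with $\ell^\top B=\phi$. For every $\kappa$, the matrix
$$E=\mathbf 1\ell^\top+\ell\mathbf 1^\top+\kappa\mathbf 1\mathbf 1^\top$$
satisfies $E\in\mathcal P$ and $S+E\in\mathcal Q$. Also, $E\succeq-\ell\ell^\top/\kappa$ for $\kappa>0$.

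Thus, if $P\in\mathcal P^\circ$ and $S\succ0$, then $(P+E,S+E)\in\mathcal P^\circ\times\mathcal Q^\circ$ for large $\kappa$. The difference of the pair is unchanged. By Step 1, the map sends $\mathcal P^\circ\times\mathcal Q^\circ$ onto $\mathcal M$, and in particular it has a zero there.

*Step 3.* It suffices to find $P_1\in\mathcal P\cap\mathcal Q$ with $P_1e_{s_0}\notin\mathbb R\mathbf 1$, because a small multiple of $(P_1,P_1)$ may be added to this zero.

Apply Step 2 with $\kappa=0$ and $S=hh^\top$, where $h\in\mathcal K$ and $h_{s_0}=0$. Then $P_1=S+E$ lies in $\mathcal P\cap\mathcal Q$, and $P_1e_{s_0}=\ell+\ell_{s_0}\mathbf 1$. This vector is not a multiple of $\mathbf 1$ if $\phi\ne0$.

If $\sum_s\mathcal R_s\ne\mathcal Z$, take $h=0$ and any nonzero $\phi$ vanishing on the sum. Otherwise, by Lemma 4(c), there are $s\ne s_0$ and $0\ne\omega\in\mathcal R_s$. By Lemma 4(c) and (a), the functionals $h\mapsto h_s-h_{s_0}$ and $h\mapsto h^\top B\omega$ are nonzero on $\mathcal K$. Choose $h\in\mathcal K$ at which neither vanishes. Both vanish at $\mathbf 1$, so we may subtract $h_{s_0}\mathbf 1$ from $h$. Then (7) gives $\phi(\omega)=-h_s\,h^\top B\omega\ne0$. ∎

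*4) Proof of Theorem 2.* Let $Q\in\mathcal Q$. The functional $\omega\mapsto(QB\omega)_s$ vanishes on $\mathcal R_s$, so it is a linear combination of the functionals $\omega\mapsto(A\omega)_t$ with $t\not\sim s$. Hence we can choose an $N\times N$ matrix $F=F(Q)$, depending linearly on $Q$, with
$$FA+QB=0,\qquad F_{st}=0\quad\text{for }s\sim t.\tag{8}$$
Consider the equation
$$\Pi\big(P-Q+\varepsilon^2F^\top Q^{-1}F\big)=0\tag{9}$$
on $\mathcal P^\circ\times\mathcal Q^\circ$. By Lemma 5 and the implicit function theorem, it has a solution $(P,Q)$ for every small $\varepsilon$, tending to $(P_0,Q_0)$ as $\varepsilon\to0$. Put
$$\tau=\begin{pmatrix}P^{1/2}\\ \varepsilon Q^{-1/2}F\end{pmatrix},\qquad\gamma=\begin{pmatrix}0\\Q^{1/2}\end{pmatrix},\qquad T_s=[\tau e_s,\ \gamma e_s].$$
Then
$$\tau^\top\tau=P+\varepsilon^2F^\top Q^{-1}F,\qquad\gamma^\top\tau=\varepsilon F,\qquad\gamma^\top\gamma=Q.$$
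So (8) and (9) give
$$T_s^\top T_t=Q_{st}I_2\qquad\text{for }s\sim t.\tag{10}$$

From $PA=0$ and (8) we also get $\tau A+\varepsilon\gamma B=0$, which is (6) for $q=p^\varepsilon$. Thus there are vectors $x_i$ with $x_i-x_j=T_s(p_i^\varepsilon-p_j^\varepsilon)$ on each cluster $s$. Set $\xi_e=\gamma e_s$ for the edges $e$ of $s$. By (10), $(x,\xi)$ is a lift at $p^\varepsilon$.

Divide $x$ and $\xi$ by $\sqrt{Q_{s_0s_0}}$, and let $T=T_{s_0}/\sqrt{Q_{s_0s_0}}$. Translate $x$ so that $x_i=Tp_i^\varepsilon$ for the anchors. Lemma 1 now gives a solution of (1) with
$$\hat p_i-\hat p_j=Q_{s_0s_0}^{-1}\,T_{s_0}^\top T_t\,(p_i^\varepsilon-p_j^\varepsilon),\qquad i,j\in V_t.$$
By Lemma 5, we can choose $t$ with $(P_0)_{s_0t}\ne(P_0)_{s_0s_0}$. Take distinct $i,j\in V_t$. As $\varepsilon\to0$, the first coordinate of $\hat p_i-\hat p_j$ tends to
$$\frac{(P_0)_{s_0t}}{(P_0)_{s_0s_0}}(u_i-u_j)\ne u_i-u_j.$$
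Hence the solution is wrong for all small $\varepsilon>0$.

By the Tarski–Seidenberg theorem, the set of configurations with a wrong solution is described by the signs of finitely many nonzero polynomials with rational coefficients. For rational $\varepsilon>0$, the configuration $p^\varepsilon$ is generic, so none of these polynomials vanishes there. For small rational $\varepsilon>0$, it is therefore an interior point of the set. ∎

## V. A Linear Formulation of ASNL

Almost all the networks on which (1) fails in Theorem 2 are localizable. This section shows that they can still be localized by convex methods, after a change of variables.

Let $b_{ij}$, $j\in\mathcal N_i$, be the bearings in the local frame of sensor $i$. Any planar vectors with $b_{ij}^\top b_{ik}=a_{ijk}$ will serve. Then $g_{ij}=R_ib_{ij}$ for some $R_i\in\mathrm O(2)$. For an anchor, $R_i$ is determined by its edges to the other anchors. Consider the following linear system in unknowns $\Theta_i\in\mathbb R^{2\times3}$:
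$$\begin{aligned}b_{ij}^\top\Theta_i+b_{ji}^\top\Theta_j&=0,&&(i,j)\in\hat{\mathcal E},\\ \Theta_i&=R_i^\top[I_2,Jp_i],&&i\in\mathcal A.\end{aligned}\tag{11}$$

**Theorem 3.** Under Assumption 1, system (11) is feasible. A sensor $k$ is localizable if and only if $\Theta_k$ is the same in all solutions of (11). In that case $p_k=J^\top M^\top m$, where $\Theta_k=[M,m]$ and $M\in\mathbb R^{2\times2}$.

*Proof:* Let $q$ be a solution of ASNL. Its bearings at $i$ have the same Gram matrix as the $b_{ij}$. Thus $g_{ij}(q)=R_i'b_{ij}$ for some $R_i'\in\mathrm O(2)$, with $R_i'=R_i$ at the anchors. The matrices $\Theta_i=R_i'^\top[I_2,Jq_i]$ solve (11), because
$$b_{ij}^\top\Theta_i+b_{ji}^\top\Theta_j=g_{ij}(q)^\top[0,\ J(q_i-q_j)]=0.$$
For this solution, $J^\top M^\top m=q_k$. So if $\Theta_k$ is unique, then $k$ is localizable and the formula holds.

Conversely, suppose that two solutions of (11) differ at $k$. A suitable column of their difference gives vectors $w_i$ that vanish at the anchors, with $w_k\ne0$ and $g_{ij}^\top(R_iw_i-R_jw_j)=0$ on all edges. For small $\eta>0$, the configuration $q_i=p_i+\eta JR_iw_i$ has the same bearings as $p$. It solves ASNL, and $q_k\ne p_k$. ∎

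## VI. Examples

**Example 1 (reducible, with no bilateration ordering).** Take three copies of the graph formed by two triangles with a common edge. Join them in a ring by identifying their vertices of degree two in pairs, and take one triangle as the anchors. Each copy merges into one cluster, and (M3) joins the three clusters. So (1) is exact whenever no three points are collinear. The graph has 9 vertices, 15 edges and minimum degree three, so it has no bilateration ordering.

**Example 2 (the prism).** Take anchors $1,2,3$, a triangle on $4,5,6$, and the edges $(i,i+3)$ for $i=1,2,3$. This graph is minimal and has five terminal clusters. Put $x_i=(p_i,0)$ and $x_{i+3}=(p_{i+3},1)$. Put $\xi_e=(1,0)$ on the two triangles and $\xi_{i,i+3}=(1,1/d_{i,i+3})$. Then (2) holds, so (1) is exact at no configuration. This particular solution has the correct estimated locations. Theorem 2 shows that wrong ones also occur on an open set.

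**Example 3 (minimality cannot be dropped).** Index 36 sensors by a $6\times6$ array, and join two sensors if they share a row or a column. Take three anchors in one row. The terminal clusters are the 12 rows and columns, so the graph is not triangle reducible. Nevertheless, (1) is exact at every generic $p$.

Indeed, by Lemma 3, a lift is given by an affine map on each row and each column. The two maps through sensor $i$ agree at $p_i$. These are linear equations in the maps, indexed by the edges of $K_{6,6}$, and $K_{6,6}$ has three edge-disjoint spanning trees. Fix three non-collinear points and place all the sensors of the $j$-th tree at the $j$-th point. The equations then force all twelve maps to coincide.

The rank of the system is maximal at a generic $p$, so the maps coincide there too. By (3), $\xi$ is then constant, and the proof of Theorem 1 applies.

## VII. Conclusions

For noise-free planar ASNL with non-collinear anchors, the SDP relaxation of [5] was shown to be exact on all triangle reducible frameworks, including all frameworks with a non-degenerate bilateration ordering. Among minimal networks, triangle reducibility was proved to be necessary and sufficient for exactness at almost all configurations. A linear system was shown to recover the localizable sensors whether or not the relaxation is exact. A characterization of exactness for networks with redundant edges remains open.

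## Appendix: Proof of Lemma 4

Call $U\subseteq\mathcal C$ *tight* if equality holds in (5). The function $3(|U|-1)-2c(U)$ is submodular, and it is nonnegative on nonempty families. Hence two tight families with a common cluster have a tight union and a tight intersection.

A *pin* of $U$ is a vertex lying in at least two members of $U$. A pin lying in $\delta$ members contributes $\delta-1\ge\delta/2$ to $c(U)$. Removing a member lowers $c(U)$ by its number of pins. So by (5), in a tight family with at least two members, every member has at least two pins.

We use three further facts.

- **(F1)** If a circulation is supported on $U$ and $\omega_{ti}\ne0$, then $i$ is a pin of $U$.
- **(F2)** A circulation that is nonzero on a cluster $t$ has at least two nonzero entries there. It has at least three if $(A\omega)_t=0$, because the $u_i$ are distinct.
- **(F3)** Each cluster $t\ne s$ that meets $s$ does so in one vertex, and two such clusters have no common vertex outside $V_s$. This holds because $\mathcal C$ is terminal. Thus the incidences of the clusters $t\sim s$ form a tree.

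*Proof of (a).* Summing at each vertex gives $\mathbf 1^\top[A,B]=0$. Suppose that $\lambda^\top[A,B]=0$. The maps $T_s=\lambda_sJ$ satisfy (6) for $q=p$, so they produce an infinitesimal motion of $(\mathcal G_0,p)$. By Laman's theorem, all $\lambda_s$ are equal. Hence $[A,B]$ has rank $N-1=2\dim\mathcal Z$.

*Proof of (c).* Since $\mathcal Z\ne0$, the incidence graph has a cycle. By (F3), this cycle passes through a cluster $t\not\sim s_0$, say by way of $i,j\in V_t$. Its $\pm1$ circulation has $(A\omega)_t=\pm(u_i-u_j)\ne0$, so $\mathcal R_{s_0}\ne\mathcal Z$.

Next, suppose that $A\omega=e_s-e_{s_0}$, and let $U$ consist of the clusters on which $\omega$ is nonzero. By (F1) and (F2), $s$ and $s_0$ have at least two pins each, and the other members have at least three. Thus $2c(U)\ge3|U|-2$, contradicting (5).

*Proof of (b). Step 1: the support of an element of $\mathcal R_s$.* Let $0\ne\omega\in\mathcal R_s$. Let $U$ consist of $s$ and the clusters on which $\omega$ is nonzero. Write $U=\{s\}\cup L\cup W$, where the *legs* $L$ are the other members that meet $s$, and the *far clusters* $W$ are the members that do not. By (F3), $W\ne\varnothing$. Call a pin *outer* if it is not in $V_s$.

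The vertices of $s$ contribute $|L|$ to $c(U)$. By (F1) and (F2), each leg has at least one outer pin at which its entry of $\omega$ is nonzero, and each far cluster has at least three. Therefore
$$2c(U)\ge2|L|+|L|+3|W|=3(|U|-1).$$
By (5), equality holds. It follows that:

- $U$ is tight, and each outer pin lies in exactly two members;
- each leg has exactly one outer pin, which by (F3) it shares with a far cluster;
- each far cluster has exactly three pins, and its entries of $\omega$ at them are nonzero.

Let $\Gamma$ be the graph on $W$ in which clusters that meet are adjacent. We claim that $\Gamma$ is a forest.

Otherwise take a shortest cycle $t_1,\dots,t_r$, with indices modulo $r$. Let $i_j$ be the common pin of $t_{j-1}$ and $t_j$, and let $k_j$ be the third pin of $t_j$. These $2r$ pins are distinct. The equations at $t_j$ and at $i_{j+1}$ give
$$\omega_{t_ji_j}(u_{i_j}-u_{k_j})=\omega_{t_{j+1}i_{j+1}}(u_{i_{j+1}}-u_{k_j}).$$
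Multiplying over $j$ and cancelling the nonzero entries of $\omega$ yields
$$\prod_j(u_{i_j}-u_{k_j})=\prod_j(u_{i_{j+1}}-u_{k_j}).$$
As polynomials, the two sides have different linear factors. This contradicts genericity.

*Step 2: elementary circulations.* For each component of $\Gamma$, keep $\omega$ on its far clusters and on their legs, and set it to zero on the other clusters different from $s$. Define the entries on $s$ so that the sum at each vertex is zero. The total of all entries is then zero, so the sum at $s$ is zero too.

This writes $\omega$ as a sum of elements of $\mathcal R_s$ for which $\Gamma$ is a tree. Call such an element *elementary*, and call its family $U$ a *block* with *center* $s$. In a block, every leg has two pins and every far cluster has three. Counting the pins of the tree gives $|L|=|W|+2$, so $|U|\ge5$.

The pair $(U,s)$ determines the elementary circulation up to a scalar. Indeed, the two equations at a far cluster fix its three entries up to a factor, and this factor propagates along the tree, to the legs, and to $s$. It now suffices to show that the elementary circulations, one for each pair $(U,s)$, are linearly independent.

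*Step 3: a block has no proper tight subfamily with at least two members.* Let $U'\subseteq U$ be tight with $|U'|\ge2$. Put $L'=L\cap U'$ and $W'=W\cap U'$, and let $m$ be the number of edges of $\Gamma$ within $W'$.

Each leg in $L'$ retains both of its pins in $U'$, so its far cluster lies in $W'$. In particular, $W'\ne\varnothing$. Counting the pins of $U'$ on each member of $W'$ gives $2m+|L'|\le3|W'|$.

If $s\in U'$, then $c(U')=m+2|L'|$, and tightness gives $2m+|L'|=3|W'|$. So every member of $W'$ retains all three pins. Since $\Gamma$ is connected, $U'=U$.

If $s\notin U'$, let $\nu$ be the number of vertices of $s$ that lie on legs in $L'$. Then $c(U')=m+2|L'|-\nu$, and tightness gives
$$2m+|L'|=3|W'|+2\nu-3.$$
Hence $\nu\le1$. Since $m\le|W'|-1$, we also have $|L'|\ge|W'|+2\nu-1$.

- For $\nu=0$, we get $L'=\varnothing$ and $|U'|=1$, which is excluded.
- For $\nu=1$, we get $|L'|>|W'|$. Then two legs through one vertex of $s$ meet the same far cluster, so (M3) applies. This is impossible because $\mathcal C$ is terminal.

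*Step 4: different blocks.* By Step 3, two distinct blocks share at most one cluster. Suppose that $\omega_1+\dots+\omega_r=0$, where the $\omega_j$ are nonzero circulations supported on distinct blocks $U_j$, and $r$ is least possible. By minimality, the blocks can be ordered so that each one after the first shares a cluster with an earlier one. The unions $U^{(j)}=U_1\cup\dots\cup U_j$ are then tight.

We claim that $|U_r\cap U^{(j)}|\le1$ for $j<r$. This holds for $j=1$. If it holds for $j-1$, then the next intersection has at most two members. If it had two, it would be a proper tight subfamily of $U_r$, contrary to Step 3.

Thus $\omega_r=-\sum_{j<r}\omega_j$ is supported on at most one cluster. By (F1) it is zero, a contradiction. So any linear relation among elementary circulations splits into relations within single blocks.

*Step 5: one block.* Suppose that a block with center $s$ has another center $s'$. Every other member that meets a center has exactly two pins. A leg of $s$ meets a cluster with three pins, so $s'$ is not a leg. Hence $s'$ is far, and for the same reason it meets no other far cluster. Thus $W=\{s'\}$, and there is no third center.

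The three legs join vertices $i_1,i_2,i_3\in V_s$ to vertices $k_1,k_2,k_3\in V_{s'}$. All six are distinct, since $\mathcal C$ is terminal. Every circulation on the block satisfies $\omega_{si_j}=-\omega_{s'k_j}$.

For the center $s$, this nonzero triple is orthogonal to $(1,1,1)$ and $(u_{k_j})_j$. For the center $s'$, it is orthogonal to $(1,1,1)$ and $(u_{i_j})_j$. These three vectors are independent by genericity, so the two elementary circulations are not proportional. This completes the proof. ∎

## References

[1] J. Aspnes et al., "A theory of network localization," *IEEE Trans. Mobile Comput.*, vol. 5, no. 12, 2006.

[2] A. M.-C. So and Y. Ye, "Theory of semidefinite programming for sensor network localization," *Math. Program.*, vol. 109, 2007.

[3] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, 2016.

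[4] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, "Angle-based shape determination theory of planar graphs with application to formation stabilization," *Automatica*, vol. 105, 2019.

[5] G. Jing, C. Wan, and R. Dai, "Angle-based sensor network localization," *IEEE Trans. Autom. Control*, vol. 67, pp. 840–855, 2022. Numbering follows arXiv:1912.01665.

[6] J. Huang and G. Jing, "Signed angle rigid graphs for network localization and formation control," arXiv:2505.19945, 2025.

[7] J. Huang, G. Jing, K. Zhao, and Y. Song, "Equivalent graphical conditions for angle rigidity and angle-based network localization," arXiv:2611.02764, 2026.

[8] G. Z. Dantas e Moura, T. Jordán, and C. Silverman, "On generic universal rigidity on the line," arXiv:2305.14027, 2023.

[9] I. Fudos and C. M. Hoffmann, "A graph-constructive approach to solving systems of geometric constraints," *ACM Trans. Graph.*, vol. 16, no. 2, 1997.

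[10] I. Fudos, C. M. Hoffmann, and R. Joan-Arinyo, "Tree-decomposable and underconstrained geometric constraint problems," arXiv:1608.05205, 2016.

[11] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Engrg. Math.*, vol. 4, 1970.

[12] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math., vol. 197, 1996.
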